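# SHARP RATES FOR COMPRESSED LEARNING WITH DELSARTE–GOETHALS FRAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how much accuracy a linear SVM loses when it is trained on $m$ Delsarte–Goethals measurements of $k$-sparse data in $\mathbb R^n$. Calderbank and Jafarpour bounded the cost of compression by $2^{r/2}m^{-1/4}$ times a logarithmic factor, under restrictions on $k$ and on the order $r$ of the frame. We remove both restrictions and prove the rate $m^{-1/2}+\sqrt{k/n}$, with no logarithm, no dependence on $r$, and linear dependence on the noise. The guarantee holds for almost every ordering of the columns, and one ordering serves all labelings of the data. We also show that these terms are optimal up to constants, and that no sensing matrix can improve the first.

***Index Terms*—** Compressed Learning, Support Vector Machines, Delsarte–Goethals Frames, Random Permutations.

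## 1. INTRODUCTION

A compressive sensor records a few linear measurements of a long sparse signal. When only a label is wanted, it is natural to train a classifier on those measurements and skip reconstruction. Structured frames suit this task because their entries are given by a formula. The question is how much accuracy that structure costs.

Calderbank and Jafarpour [1, Theorem 4.1] studied the Delsarte–Goethals frame $DG(o,r)$. They assume $m\gtrsim(2^r\log n)^2$ and $k\lesssim m/\log n$. For $M$ examples of radius $R$ and noise level $\sigma$, they bound the excess hinge loss over a data domain classifier $w_0$ by

$$O\left(R\|w_0\|\sqrt{\frac{2^r(\log M+\log n)}{\sqrt m}+\sigma+\frac{\log n}{M}}\right).\tag{1}$$

In the same range, and with the same confidence $1-O(1/n)$, we obtain

$$O\left(R\|w_0\|\sqrt{\frac1m+\sigma^2+\frac{\log n}{M}}\right).\tag{2}$$

Our theorem also covers every other $k$ and $r$, including frames of constant coherence, and it improves when the spectrum of the data decays. The setting of [1] is average-case, although the averaging is not specified there. We average over the order of the columns, and we show that some averaging is necessary.

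Compressed learning has been approached in several ways. The bounds of [2, 3] require a restricted isometry, which these frames fail to be once $k\ge\sqrt{8m}$. Random projection arguments [4, 5] can be carried over to incoherent frames by randomizing the column signs [6]. A random projection gives the rate $m^{-1/2}$ in expectation for one fixed classifier, but the resulting bounds grow with the confidence demanded. For Gaussian sketches, subspace embeddings give uniform bounds governed by the spectrum [7, 8], and related bounds for Lipschitz losses appear in [9]. Thus the Gaussian benchmark is not new. Our contribution is that every Delsarte–Goethals frame attains it for $k\le n/m$, after only a reordering of its columns.

The obstacle is a logarithmic loss in the embedding dimension. The results on random subdictionaries in [10, 11] treat coordinate subspaces of dimension $O(m/\log n)$. The recent linear bound of [12] concerns basis pursuit with randomly sampled rows. We need general subspaces of dimension proportional to $m$ for a fixed frame.

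To obtain them we represent moments by operators on low-degree polynomials, following Heidary [13]; see also [14]. In particular, the additive estimate $d+s$ in Lemma 4.3 adapts the central inequality of [13]. The operator model of [13] uses independent variables. The new ingredients here are an exact operator model for a random permutation, a bound in terms of small submatrices, and a treatment of rare, highly coherent pairs of columns.

## 2. BACKGROUND AND NOTATION

We write $[n]=\{1,\dots,n\}$ and $\mathbf 1$ for the all-one vector. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. Logarithms are natural unless a base is shown. A permutation $\pi$ has matrix $\Pi$, with $\Pi\mathbf e_j=\mathbf e_{\pi(j)}$.

Let $o\ge3$ be odd, $0\le r\le(o-1)/2$, $m=2^o$ and $n=m^{r+2}$. The frame $DG(o,r)$ has entries

$$m^{-1/2}\,\mathrm i^{\,wt(d_P)+2wt(b)}\,\mathrm i^{\,tPt^\top+2bt^\top}.$$

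Here $t\in\mathbb F_2^o$ labels a row and $(P,b)$ labels a column, with $b\in\mathbb F_2^o$. The matrix $P$ ranges over the Delsarte–Goethals space of binary symmetric matrices, $d_P$ is its diagonal, and $wt$ is Hamming weight.

We let $A$ be the real $2m\times n$ matrix obtained by stacking real and imaginary parts. We use three facts from [1, Section 4] and [15].

- **(F1)** The columns have unit norm, and $\|A\|^2\le n/m$.
- **(F2)** The inner product of distinct columns $(P,b)$ and $(P',b')$ has absolute value at most $\min\{2^r/\sqrt m,\ 2^{-\operatorname{rank}(P\oplus P')/2}\}$.
- **(F3)** $A\mathbf 1=0$.

For (F3), the unnormalized complex columns form a group [1, Lemma 4.1]. Each unnormalized row is therefore a character, and sums to $0$ or $n$. The average coherence is $1/(n-1)$ [1, Corollary 4.1], so $\|A\mathbf 1\|^2\le2n<n^2/m$. Hence every row sums to zero.

## 3. SUPPORT VECTOR MACHINES

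Let $\mathcal D$ be a distribution of triples $(x,l,\eta)$, consisting of a data vector with $\|x\|\le R$, a label $l=\pm1$, and noise with $\|\eta\|\le\sigma R$, where $\sigma\le1$. The three may be arbitrarily dependent. The learner sees $M$ independent copies of $(y,l)$, where $y=A\Pi x+\eta$.

The hinge losses in the data and measurement domains are

$$H_{\mathcal D}(w)=\mathbb E(1-l\,w^\top x)_+,\qquad H(z)=\mathbb E(1-l\,z^\top y)_+.$$

Let $\hat H$ be the empirical version of $H$. The soft margin SVM $\hat z$ minimizes $\hat H(z)+\lambda\|z\|^2$, where $\lambda>0$. We need a version of the oracle inequality of [16] that assumes only a moment bound.

**Lemma 3.1.** *Let $t\ge2$ and $(\mathbb E\|y\|^t)^{1/t}\le\bar R$. With probability at least $1-e^{-t}$,*

$$H(\hat z)\le\min_z\{H(z)+\lambda\|z\|^2\}+\frac{240\bar R^2t}{\lambda M}.$$

*Proof.* Let $z_*$ attain the minimum. Put $\kappa=4e\bar R\sqrt{t/M}$ and $\varrho=2\kappa/\lambda$, and define

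$$W=\sup_{\|z-z_*\|\le\varrho}\big|(H-\hat H)(z)-(H-\hat H)(z_*)\big|.$$

Symmetrization and contraction each cost a factor $2$ in $L^t$ [17, Lemma 6.3 and Theorem 4.12]. For independent signs $\epsilon_i$ and fixed vectors $y_i$, the Khintchine–Kahane inequality gives $\|\sum\epsilon_iy_i\|_{L^t}\le\sqrt t\,(\sum\|y_i\|^2)^{1/2}$. Together with the triangle inequality in $L^{t/2}$, these yield

$$\|W\|_{L^t}\le\frac{4\varrho}{M}\Big\|\sum_i\epsilon_iy_i\Big\|_{L^t}\le4\varrho\bar R\sqrt{t/M}.$$

So $W\le\kappa\varrho$ with probability at least $1-e^{-t}$.

By strong convexity, the population objective exceeds its minimum by at least $\lambda\varrho^2=2\kappa\varrho$ on the sphere $\|z-z_*\|=\varrho$. On our event the empirical objective is therefore larger on that sphere than at $z_*$. By convexity $\hat z$ lies inside the sphere. Its population objective then exceeds the minimum by at most $\kappa\varrho=2\kappa^2/\lambda$. □

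## 4. EXPLICIT FRAMES WITH OPTIMAL AVERAGE-CASE LEARNING RATES

### 4.1. Local Measures of Coherence

Let $K$ be a symmetric $n\times n$ matrix with entries in $[-1,1]$. Let $d\ge1$, and let $V$ be an $n\times n'$ matrix with rows $v_1,\dots,v_n$ such that

$$\|V\|\le1,\qquad\|V\|_F^2\le d,\qquad V^\top\mathbf 1=0.\tag{3}$$

We will bound the moments of $X=V^\top\Pi^\top K\Pi V$ for a uniformly random permutation.

Fix an even $q\ge2$ with $s=2q\le n/16$. Put $p=1/n$ and $\theta=\sqrt{(d+s)/n}$. Two quantities describe the small submatrices of $K$:

- $\alpha=\max_{|U|\le s}\|K_{U,U}\|$.
- $\beta=\max_{|U|\le s}\|K_{[n],U}\|$.

Set $\Lambda=26(\alpha+\theta\beta+\theta^2\|K\|)$. We also allow a graph of exceptional pairs on $[n]$, of maximum degree $\Delta$. Define $\alpha_0,\beta_0,\Lambda_0$ in the same way, with $U$ restricted to independent sets of this graph.

Introduce variables $\xi_{jb}$ for $j,b\in[n]$, and put $\chi_{jb}=\sqrt n(\xi_{jb}-p)$. A polynomial is evaluated at $\pi$ by setting $\xi_{jb}=1$ if $\pi(j)=b$, and $\xi_{jb}=0$ otherwise.

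A *matching* $\mathcal M$ is a set of pairs $(j,b)$ with distinct rows $j$ and distinct columns $b$. It *covers* those rows and columns. Let $\mathcal F$ be the span of the formal monomials

$$\chi_{\mathcal M}=\prod_{(j,b)\in\mathcal M}\chi_{jb},\qquad|\mathcal M|\le s.$$

We declare these monomials orthonormal and write $h[\mathcal M]$ for a coefficient of $h\in\mathcal F$. Adjoints are taken in $\mathcal F$. We use the following operators:

- $\partial_{jb}$ is differentiation with respect to $\chi_{jb}$.
- $N_j$ projects onto the monomials covering row $j$.
- $\rho_j$ substitutes $\xi_{jb}=0$ for all $b$.
- $\gamma_b$ substitutes $\xi_{jb}=0$ for all $j$.

The substitutions commute. With $D_j=\sqrt p\sum_b\partial_{jb}$, the definitions give

$$\rho_j=I-N_j-D_j,\qquad D_j=D_jN_j,\qquad\sum_b\|\partial_{jb}h\|^2=\|N_jh\|^2.\tag{4}$$

Cauchy–Schwarz gives $\|D_j\|\le1$. Hence $\|\rho_jh\|\le\|(I-N_j)h\|+\|N_jh\|\le\sqrt2\|h\|$, and likewise $\|\gamma_b\|\le\sqrt2$. Since a matching covers at most $s$ rows,

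$$\Big\|\sum_jN_jh_j\Big\|^2\le s\sum_j\|h_j\|^2.\tag{5}$$

The first two lemmas express multiplication and expectation in $\mathcal F$.

**Lemma 4.1.** *Let $T_{jb}=T^1_{jb}+T^2_{jb}+T^3_{jb}+T^4_{jb}$, where*

$$T^1_{jb}=\partial_{jb}^*\partial_{jb},\quad T^2_{jb}=\sqrt p\,\partial_{jb},\quad T^3_{jb}=\sqrt p\,\partial_{jb}^*\rho_j\gamma_b,\quad T^4_{jb}=p\,\rho_j\gamma_b.$$

*If $\deg h<s$, then $\deg T_{jb}h\le\deg h+1$, and $(T_{jb}h)(\pi)=\xi_{jb}(\pi)h(\pi)$ for every $\pi$.*

*Proof.* The polynomial $g=\sqrt n\,\partial_{jb}h+\rho_j\gamma_bh$ contains no variable from row $j$ or column $b$. Thus $\partial_{jb}^*g=\chi_{jb}g$, and

$$T_{jb}h=(\sqrt p\,\partial_{jb}^*+p)g=\xi_{jb}g.$$

If $\pi(j)=b$, the other $\xi$-variables in that row and column vanish. Since $h$ is affine in $\xi_{jb}$ with slope $\sqrt n\,\partial_{jb}h$, we get $h(\pi)=g(\pi)$. If $\pi(j)\ne b$, both sides vanish. □

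**Lemma 4.2.** *There is $\omega\in\mathcal F$ with $\|\omega\|\le2^{s+1}$ and $\mathbb Eh(\pi)=\langle\omega,h\rangle$ for all $h\in\mathcal F$.*

*Proof.* Take $\omega[\mathcal M]=\mathbb E\chi_{\mathcal M}(\pi)$. Let $\Gamma$ have density $\phi(u)=u^ne^{-u}/n!$ on $u>0$. A given matching of size $i$ is contained in $\pi$ with probability $(n-i)!/n!=\mathbb E\Gamma^{-i}$. Expanding the product, for $|\mathcal M|=i$ we get

$$\omega[\mathcal M]=n^{-i/2}\zeta_i,\qquad\zeta_i=\mathbb E\,\psi(\Gamma)^i,\qquad\psi(u)=n/u-1.$$

We have $\zeta_0=1$, $\zeta_1=0$, $\phi'=\psi\phi$ and $\psi'=-(\psi+1)^2/n$. Integration by parts gives

$$(n-i)\zeta_{i+1}=i(2\zeta_i+\zeta_{i-1})\qquad(1\le i<s).$$

The nonnegative numbers $a_i=n^{i/2}\zeta_i/\sqrt{i!}$ therefore satisfy

$$a_{i+1}\le\frac n{n-i}\Big(2\sqrt{i/n}\,a_i+a_{i-1}\Big)\le a_i+2a_{i-1}.$$

Hence $a_i\le2^i$. There are at most $n^{2i}/i!$ matchings of size $i$, so $\|\omega\|^2\le\sum_{i\le s}a_i^2\le4^{s+1}$. □

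For a vector-valued polynomial $f\in\mathcal F\otimes\mathbb R^{n'}$, put $f_j=v_j^\top f\in\mathcal F$. By (3),

$$\sum_j\|f_j\|^2\le\|f\|^2,\qquad\sum_jf_j=0.$$

For $i=1,\dots,4$, define maps into $\mathcal F^n$ by

$$(Y_if)_b=\sum_jT^i_{jb}f_j,\qquad(Z_if)_b=\sum_j(T^i_{jb})^*f_j.$$

Call $g\in\mathcal F^n$ *localized* if $g_b[\mathcal M]=0$ whenever $\mathcal M$ does not cover column $b$. The next lemma says that each of the eight maps is either localized or small.

**Lemma 4.3.** *The maps $Y_1,Y_3,Z_1,Z_2$ have localized images and norms at most $1,2,1,1$, respectively. Moreover, $\|Y_2\|\le\theta$ and $\|Y_4\|,\|Z_3\|,\|Z_4\|\le3\theta$.*

*On an input $h\otimes u$ with $h\in\mathcal F$ and $\|u\|=1$, every bound may be multiplied by $\|Vu\|$.*

*Proof.* **The localized maps.** For fixed $b$, the ranges of the $\partial_{jb}^*$ are mutually orthogonal and are spanned by monomials covering $b$. This gives localization. It also gives

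$$\|Y_1f\|^2\le\sum_{j,b}\|\partial_{jb}f_j\|^2\le\|f\|^2,$$

$$\|Y_3f\|^2\le4p\sum_{j,b}\|f_j\|^2\le4\|f\|^2,\qquad\|Z_2f\|^2\le p\sum_{j,b}\|f_j\|^2\le\|f\|^2.$$

Finally, $Z_1=Y_1$.

**The map $Y_2$.** Its adjoint satisfies

$$\|Y_2^*g\|^2=p\sum_{\mathcal M}\Big\|\sum_{(j,b)\in\mathcal M}g_b[\mathcal M-(j,b)]\,v_j\Big\|^2.$$

The diagonal terms of the expansion total at most $pd\|g\|^2$. Group the other terms by their two columns $b\ne b'$ and by the matching $\mathcal N$ left after deleting both pairs. Each group equals

$$p\sum_{j\ne j'}\langle v_j,v_{j'}\rangle\,g_{b'}[\mathcal N+(j,b)]\,g_b[\mathcal N+(j',b')],$$

where $j,j'$ range over the rows not covered by $\mathcal N$.

The off-diagonal part of $VV^\top$ is a difference of two positive semidefinite contractions, so its norm is at most $1$. The group is therefore at most

$$\frac p2\Big(\sum_jg_{b'}[\mathcal N+(j,b)]^2+\sum_{j'}g_b[\mathcal N+(j',b')]^2\Big).$$

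After summing over groups, each $g_b[\mathcal M]^2$ has total weight at most $p|\mathcal M|\le ps$. Thus $\|Y_2\|^2\le p(d+s)=\theta^2$.

**The remaining maps.** Using (4), $\sum_jf_j=0$ and $N_j\partial_{jb}=0$, we obtain

$$\begin{aligned}
(Y_4f)_b&=-p\,\gamma_b\Big(\sum_jN_jf_j+\sum_a(Y_2f)_a\Big),\\
(Z_3f)_b&=\gamma_b^*\Big((Y_2f)_b-\sqrt p\sum_jN_jD_j^*\partial_{jb}f_j\Big),\\
(Z_4f)_b&=-p\,\gamma_b^*\sum_jN_j(I+D_j^*)f_j.
\end{aligned}$$

By (4) and (5), the first two maps have norm at most $\sqrt2(\sqrt{ps}+\theta)$, and the third has norm at most $2\sqrt{2ps}$. All three are at most $3\theta$.

For the last assertion, apply these bounds to the one-column matrix $Vu/\|Vu\|$, which satisfies (3). If $Vu=0$, all eight images vanish. □

**Proposition 4.1.** *With $\varepsilon=37(d+s)\sqrt{s\Delta/n}$,*

$$\mathbb E\operatorname{tr}X^q\le2d\,4^q\big(\Lambda\Lambda_0^{q-1}+q\varepsilon\Lambda^{q-1}\big).\tag{6}$$

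*For the empty graph this reads $\mathbb E\operatorname{tr}X^q\le2d(4\Lambda)^q$.*

*Proof.* Put $Y=\sum_iY_i$ and $Z=\sum_iZ_i$. Let $K$ act on the column index of $\mathcal F^n$, and set $\hat X=Z^*KY$. Then

$$\hat Xf=\sum_{i,j,a,b}K_{ab}\,(T_{ia}T_{jb}f_j)\otimes v_i,\qquad X=\sum_{i,j,a,b}K_{ab}\,\xi_{ia}\xi_{jb}\,v_iv_j^\top.$$

Since $s=2q$, Lemmas 4.1 and 4.2 give, for every unit vector $u$,

$$\mathbb E\,u^\top X^qu=\langle\omega\otimes u,\hat X^q(1\otimes u)\rangle.\tag{7}$$

By Lemma 4.3, $Y$ is a localized map of norm at most $3$ plus a map of norm at most $4\theta$. For $Z$ the corresponding bounds are $2$ and $6\theta$.

Evaluate $\langle Zf',KYf\rangle$ one matching at a time. A localized factor restricts the corresponding index of $K$ to the covered columns. Hence

$$\|\hat X\|\le6\alpha+26\theta\beta+24\theta^2\|K\|\le\Lambda.$$

Let $Q$ project onto the monomials whose covered columns form an independent set. It commutes with $K$. The same argument shows that $\hat X_0=QZ^*QKY$ has norm at most $\Lambda_0$.

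We next show that $\|(\hat X-\hat X_0)Q\|\le\varepsilon$. Write

$$(\hat X-\hat X_0)Q=Z^*K(I-Q)YQ+(I-Q)Z^*QKYQ.\tag{8}$$

Let $J_b$ project onto the monomials covering a neighbor of $b$, so that $\sum_b\|J_bh\|^2\le s\Delta\|h\|^2$. Only $T^3_{jb}$ can add a covered column, and that column is $b$. Therefore

$$(I-Q)T_{jb}Q=(I-Q)T^3_{jb}J_bQ.\tag{9}$$

By (9) and the estimate used for $Y_3$, the map $(I-Q)YQ$ is localized and has norm at most $2\sqrt{ps\Delta}$. The entries of $K$ are bounded by $1$, so $\alpha\le s$ and $\beta\le\sqrt{sn}$. On localized inputs, $Z^*K$ thus has norm at most $2\alpha+6\theta\beta\le8(d+s)$. The first term of (8) has norm at most $16(d+s)\sqrt{ps\Delta}$.

For the second term, put $(Jg)_b=J_bg_b$. By (9), $(I-Q)Z^*Q=(I-Q)Z_3^*QJ$. At each matching, $J$ retains at most $s\Delta$ rows of $K$. Bounding these submatrices by their Frobenius norms gives

$$\|JKY\|\le\sqrt{s\Delta}\,(3\sqrt s+4\theta\sqrt n)\le7\sqrt{s\Delta(d+s)}.$$

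Since $\|Z_3\|\le3\theta$, the second term has norm at most $21(d+s)\sqrt{ps\Delta}$. This proves the claim.

Now expand

$$\hat X^{q-1}=\hat X_0^{q-1}+\sum_{i=0}^{q-2}\hat X^{q-2-i}(\hat X-\hat X_0)\hat X_0^i.$$

Every $\hat X_0^i(1\otimes u)$ lies in the range of $Q$. In each term, the first operator applied to $1\otimes u$ gains a factor $\|Vu\|$, as in Lemma 4.3. Since $\Lambda_0\le\Lambda$,

$$\|\hat X^{q-1}(1\otimes u)\|\le(\Lambda_0^{q-1}+q\varepsilon\Lambda^{q-2})\|Vu\|.$$

Similarly, $\|\hat X^*(\omega\otimes u)\|\le2\cdot4^q\Lambda\|Vu\|$. Insert both bounds in (7) and sum over an orthonormal basis, using $\sum_u\|Vu\|^2\le d$. □

### 4.2. Average-Case Subspace Preservation by Delsarte–Goethals Frames

From now on $K=A^\top A-I$. For small $r$, all pairs of columns are incoherent. For large $r$, the coherent pairs are rare enough to be treated as exceptional.

**Lemma 4.4.** *There are universal constants $c>0$ and $m_0$ with the following property. Let $m\ge m_0$, put*

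$$L=\max\{\log m,\ c\sqrt m/2^r\},\tag{10}$$

*and let $q$ be the least even integer with $q\ge L$. Then every $V$ satisfying (3) with $d=2cm$ has $\mathbb E\operatorname{tr}X^q\le6^{-q}$.*

*Proof.* Fix $c$ so small that $26(6c+3\sqrt{3c})\le1/100$. Take $m_0$ large enough that $d\ge1$, $q\ge8$ and $s\le3L\le cm$. Then $s\le n/16$ and $\theta^2n/m\le3c$.

Join two columns when their inner product exceeds $c/L$ in absolute value. Since $K$ has zero diagonal, $\alpha_0\le sc/L\le3c$. By (F1),

$$\|K\|\le n/m,\qquad\|K_{[n],U}\|\le\sqrt{n/m}\,\|A_U\|+1,$$

where $A_U$ consists of the columns in $U$. For independent $U$ with $|U|\le s$ we have $\|A_U\|^2\le1+3c$. Hence $\beta_0\le3\sqrt{n/m}$ and $\Lambda_0\le1/100$. For arbitrary $U$ of this size we have $\|A_U\|^2\le s$, so $\Lambda=O(q)$.

As $d\le m\le e^q$, the first term of (6) is $O(q)(4e/100)^q$. This is at most $6^{-q}/2$ when $m_0$ is large.

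If $L=c\sqrt m/2^r$, the graph is empty by (F2), and the second term of (6) vanishes.

Otherwise $L=\log m$ and $2^r>c\sqrt m/\log m$. For large $m_0$ this forces $r\ge o/4$, so $n\ge2^{o^2/4}$. By (F2), adjacent columns satisfy

$$\operatorname{rank}(P\oplus P')\le h:=\lceil2\log_2(L/c)\rceil=O(\log o).$$

A binary matrix of rank at most $h$ is a product of an $o\times h$ and an $h\times o$ matrix. Thus $\Delta\le m\,2^{2oh}=2^{O(o\log o)}$. Since $q=O(o)$, the second term of (6), multiplied by $6^q$, is at most

$$2^{O(o\log o)}n^{-1/2}\le2^{O(o\log o)-o^2/8}.$$

This is at most $1/2$ when $m_0$ is large. □

#### 4.2.1. Learning in the Measurement Domain

The usual measurement domain substitute for $w$ is its projection $A\Pi w$. We use a substitute adapted to the data, by a regularized embedding argument in the spirit of [7, 8].

**Lemma 4.5.** *Let $\Sigma\succeq0$, $\tau>0$ and $V=(\Sigma(\Sigma+\tau I)^{-1})^{1/2}$. Suppose that a matrix $G$ satisfies $\|V(G^\top G-I)V\|\le1/2$. Then for every $w$ there is $z$ with*

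$$\|z\|^2\le2\|w\|^2,\qquad\|\Sigma^{1/2}(G^\top z-w)\|\le2\sqrt\tau\,\|w\|.$$

*Proof.* Put $X=V(G^\top G-I)V$, $h=(I+X)^{-1}Vw$ and $z=GVh$. Then $\|h\|\le2\|w\|$, and

$$\|z\|^2=h^\top(V^2+X)h\le h^\top(I+X)h=h^\top Vw\le2\|w\|^2.$$

Also,

$$V(G^\top z-w)=(V^2-I)h=-\tau(\Sigma+\tau I)^{-1}h.$$

Multiplying by $(\Sigma+\tau I)^{1/2}$ gives the second bound. □

**Theorem 4.1.** *There are universal constants $c,C>0$ for which the following holds. Let $A$ be any $DG(o,r)$ frame, and define $L$ by (10). Let $1\le k\le n$, and let $\mathcal P$ be any distribution on $k$-sparse vectors of norm at most $R$. Let $R_*^2\le R^2$ be the sum of all but the $\lfloor cm\rfloor$ largest eigenvalues of $\mathbb E_{\mathcal P}\,xx^\top$.*

*Then all but a fraction $e^{-L}$ of the column orders $\Pi$ have this property. For every $\mathcal D$ with data marginal $\mathcal P$, every $M\ge1$, every $B>0$ and every $\delta\in[e^{-L},e^{-2}]$, the SVM with $\lambda=(R/B)\sqrt{\log(1/\delta)/M}$ satisfies*

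$$H(\hat z)-\min_{\|w\|\le B}H_{\mathcal D}(w)\le CB\left(\frac{R_*}{\sqrt m}+R\sqrt{\frac kn}+R\sigma+R\sqrt{\frac{\log(1/\delta)}M}\right)\tag{11}$$

*with probability at least $1-\delta$ over the training set.*

*If $\mathcal P$ is invariant under coordinate permutations, every column order has this property.*

*Proof.* First suppose $m\ge m_0$, and take $c$ and $q$ from Lemma 4.4. Put $G=A\Pi$, and let $x^\circ$ be the projection of $x$ onto $\mathbf 1^\perp$. By (F3) and sparsity,

$$Gx=Gx^\circ,\qquad\|x-x^\circ\|=|\mathbf 1^\top x|/\sqrt n\le R\sqrt{k/n}.$$

**Choice of the column order.** Set $\Sigma=\mathbb E\,x^\circ x^{\circ\top}$ and $\tau=R_*^2/(cm)+R^2/n$. Define $V$ as in Lemma 4.5. The ordered eigenvalues of $\Sigma$ are at most those of $\mathbb E\,xx^\top$, so

$$\|V\|_F^2\le cm+R_*^2/\tau\le2cm.$$

Also $\|V\|\le1$ and $V\mathbf 1=0$. Lemma 4.4 and Markov's inequality show that, except with probability $3^{-q}$,

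$$\|V(G^\top G-I)V\|\le1/2.\tag{12}$$

Next put $X_x=\|Gx\|^2/\|x^\circ\|^2-1$, with $X_x=0$ when $x^\circ=0$. Lemma 4.4, applied to the single column $x^\circ/\|x^\circ\|$, gives $\mathbb E_\Pi\mathbb E_xX_x^q\le6^{-q}$. So, except with probability $3^{-q}$,

$$\mathbb E_xX_x^q\le2^{-q}.\tag{13}$$

Both conditions hold outside a fraction $2\cdot3^{-q}\le e^{-L}$ of the orders. They depend only on the law of $\Pi x$, and not on the labels or the noise. If $\mathcal P$ is permutation invariant, they therefore hold for every order.

**Comparison of the classifiers.** Fix an order satisfying (12) and (13). Let $w$ attain the minimum in (11), and take $z$ from Lemma 4.5. We have

$$z^\top y-w^\top x=(G^\top z-w)^\top x^\circ-w^\top(x-x^\circ)+z^\top\eta.$$

The hinge loss is $1$-Lipschitz, so

$$H(z)\le H_{\mathcal D}(w)+B\big(2\sqrt\tau+R\sqrt{k/n}+\sqrt2R\sigma\big).$$

By (13), $(\mathbb E\|y\|^{2q})^{1/(2q)}\le(\sqrt{3/2}+\sigma)R\le3R$. Apply Lemma 3.1 with $t=\log(1/\delta)\le q$. Since $\|z\|^2\le2B^2$, it gives $H(\hat z)\le H(z)+O(RB\sqrt{t/M})$. As $\sqrt\tau\le R_*/\sqrt{cm}+R\sqrt{k/n}$, this proves (11).

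**Small frames.** Decreasing $c$ only weakens the statement, so we may finally arrange $c\le1/m_0$. If $m<m_0$, then $R_*^2=\mathbb E\|x\|^2$, and $H(0)\le H_{\mathcal D}(w)+BR_*$. Moreover $n$ is bounded, so $\|y\|=O(R)$ for every order. Lemma 3.1 with comparator $z=0$ gives (11) after increasing $C$. □

**Remark 4.1.** Up to the value of the universal constant, the hypothesis on $m$ in [1] gives $L\ge\log n$. Its hypothesis on $k$ gives $k\le m\le n/m$. Taking $B=\|w_0\|$ and $\delta=1/n$ yields (2) with total failure probability at most $2/n$. The symbols $R$ and $\sigma$ are not defined in [1]; in comparing (1) with (2), we read them as the data radius and the relative noise level.

**Application: many tasks from one acquisition.** The good column orders depend only on the unlabeled data. One sensor therefore serves every labeling rule, including a rule chosen with knowledge of the sensor. If the data span at most $cm$ dimensions, then $R_*=0$ and the first term of (11) disappears for all these tasks.

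### 4.3. Tightness of the Guarantee

We now show that the three terms of (11) caused by the measurements are necessary, as is the averaging. The counting in part (a) is a standard device for linear embeddings [18]. Part (d) is a Dirac comb construction [19].

**Theorem 4.2.** *Call $\inf_zH(z)-\min_{\|w\|\le B}H_{\mathcal D}(w)$ the gap. The noise is zero except in (c).*

*(a) Let $G$ be any real $m'\times n$ sensing matrix, deterministic or random, with $n>50m'$. Let $\sqrt2\le B\le\sqrt{50m'}$. There is a fixed distribution on $2$-sparse data with $R=\sqrt5$ whose gap is at least $B/(480\sqrt{m'})$, with probability at least $1-e^{-m'}$ over $G$.*

*(b) If $B\sqrt{k/n}\le1$, there is a distribution on $k$-sparse unit vectors whose gap is at least $B\sqrt{k/n}$ for every column order of $A$.*

*(c) If $B\sigma\le1$, then for every column order there is a distribution on $2$-sparse unit vectors, with noise level $\sigma$, whose gap is at least $B\sigma$.*

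*(d) For every fixed column order of $A$, there is a distribution on $\sqrt{8m}$-sparse unit vectors whose gap is $1$ at $B=1$.*

*Proof.* (a) Put $N=50m'$ and $\kappa=\sqrt{(B^2-1)/N}$, so that $B/\sqrt{2N}\le\kappa\le1$. Number $N+1$ of the coordinates $0,\dots,N$, and choose signs $\epsilon_1,\dots,\epsilon_N$.

Let $x=\mathbf e_0$ with probability $1/2$. For each $i\in[N]$, let $x=x_i:=(1-\kappa\epsilon_i)\mathbf e_0+\mathbf e_i$ with probability $1/(2N)$. Independently, let $l=1$ with probability $2/3$.

A score $a$ has expected hinge loss at least $2/3+|a-1|/3$, with equality at $a=1$. The vector $w_0=\mathbf e_0+\kappa\sum_i\epsilon_i\mathbf e_i$ has norm $B$ and always scores $1$. For $u=G^\top z$ we have

$$|u_i-\kappa\epsilon_i|\le|u^\top x_i-1|+2|u_0-1|.$$

Hence

$$H(z)-H_{\mathcal D}(w_0)\ge\frac13\,\mathbb E|u^\top x-1|\ge\frac1{12N}\sum_{i=1}^N|u_i-\kappa\epsilon_i|.$$

Count zero as positive. By Sauer's lemma, $(u_1,\dots,u_N)$ takes at most $(eN/m')^{m'}\le e^{5m'}$ sign patterns as $z$ varies. By Hoeffding's inequality, a uniform $\epsilon$ is within Hamming distance $N/4$ of a given pattern with probability at most $e^{-N/8}$.

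Thus, except with probability $e^{-m'}$, every $z$ has at least $N/4$ wrong signs, and the gap is at least $\kappa/48\ge B/(480\sqrt{m'})$. Fubini's theorem supplies a fixed $\epsilon$ with the same probability bound over $G$.

(b) Let $l$ be uniform. Let $x=l\mathbf 1_U/\sqrt k$, where $U$ is an independent uniform $k$-subset. By (F3), $\mathbb E[ly]=0$, so Jensen's inequality gives $H(z)\ge1$ for all $z$. The classifier $B\mathbf 1/\sqrt n$ has loss $1-B\sqrt{k/n}$.

(c) Let $l$ be uniform, $x=l\sigma\mathbf e_1+\sqrt{1-\sigma^2}\,\mathbf e_2$ and $\eta=-l\sigma A\Pi\mathbf e_1$. Again $\mathbb E[ly]=0$, while $B\mathbf e_1$ has loss $1-B\sigma$.

(d) The parity of $wt(d_P)$ is linear in $P$, so it is even for some nonzero $P$. On $\{t:d_Pt^\top=0\}$, the binary form $tPt'^\top$ is alternating. It therefore vanishes on a subspace $W$ of dimension $(o-1)/2$.

On $W$, the function $\mathrm i^{tPt^\top}$ is a real character, say $(-1)^{b_0t^\top}$. Consequently, for every $t$,

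$$\sum_{b\in W^\perp}(-1)^{bt^\top}=|W^\perp|\,\mathbf 1_W(t)=\sum_{b\in b_0+W^\perp}\mathrm i^{\,tPt^\top+2bt^\top}.$$

The prefactors of all the columns involved are $\pm1$. So $A\Pi$ has a real unit null vector $v$ with $2|W^\perp|=\sqrt{8m}$ nonzero entries. For $x=lv$, the classifier $v$ has loss $0$, whereas $y=0$ and $H(z)=1$ for all $z$. □

## 5. CONCLUSION

For randomly ordered Delsarte–Goethals frames, the worst-case cost of learning from measurements is $\Theta\big(RB(m^{-1/2}+\sqrt{k/n}+\sigma)\big)$ when $k\ge2$, in the parameter ranges of Theorem 4.2. When $k\le n/m$, no sensing matrix of the same size, random or deterministic, improves the noiseless rate for linear classifiers by more than a constant factor. The constants obtained here are large and have not been optimized.
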